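# Beyond Correlation: Estimating Mutual Information Across Privacy Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Two servers hold the $X$ and $Y$ coordinates of $n$ paired observations, and everything they exchange must be $(\varepsilon,\delta)$-differentially private. Their correlation is known to be estimable with mean squared error of order $1/(n\varepsilon^2)$. We study their mutual information, which registers dependence of every form. Suppose the density on the unit square is bounded away from zero and $s$-Hölder with $1/2<s\le1$, so that pooled data would give the parametric rate. For a common budget $\varepsilon\le1$, with $\delta$ zero or below a fixed inverse polynomial, the minimax risk is $(n\varepsilon^2)^{-2s/(s+1)}$ without interaction and $(n\varepsilon^2)^{-8s/(4s+3)}+(n\varepsilon^2)^{-1}$ with any number of rounds. Both rates are sharp up to constants, apart from a logarithmic factor in the second at $s=3/4$. We also find the smallest detectable mutual information between two standard Gaussian vectors under unequal budgets, provided each server's $n\varepsilon_j^2$ is large relative to its dimension. There a third message can improve polynomially on every one-way protocol, and further messages cannot. The lower bounds rest on a new second-order information inequality for private transcripts, whose constant does not depend on the number of rounds.

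## 1 Introduction

In vertical federated learning, different institutions record different variables on the same people. Each can study its own variables, so the new knowledge in a collaboration concerns the dependence between them. Chakraborty, Auddy and Cai [2025] began a minimax theory of this problem under server-level differential privacy (DP). They studied a single correlation coefficient, for servers that speak simultaneously or once in turn. With a common budget $\varepsilon$, both arrangements give mean squared error $1/(n\varepsilon^2)$, up to logarithms.

Correlation captures only linear association. A dose and a response can be strongly related and still be uncorrelated. To learn whether their variables are related at all, and how strongly, the institutions need a quantity such as the mutual information

$$I(f)=\int f(x,y)\log\frac{f(x,y)}{f_X(x)f_Y(y)}\,dx\,dy .$$

This problem is different in kind. The dependence may be spread thinly over many directions, and the servers may use a long conversation to search for them. Moreover, $I$ has zero gradient at independence, so a Fisher information bound does not capture the difficulty. We determine what the privacy barrier costs here, and how much of that cost interaction recovers.

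### 1.1 Main results

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d. Server 1 holds $\mathbf X=(X_i)$ and Server 2 holds $\mathbf Y=(Y_i)$. A protocol starts with public randomness $T_0$ and continues with finitely many messages in standard Borel spaces. The message $T_t$ is drawn given $(\mathbf X,T_{<t})$ for odd $t$, and given $(\mathbf Y,T_{<t})$ for even $t$. The full transcript $T$ must satisfy

$$\begin{aligned}\mathbb P(T\in E\mid \mathbf x,\mathbf y)&\le e^{\varepsilon_1}\mathbb P(T\in E\mid \mathbf x',\mathbf y)+\delta,\\ \mathbb P(T\in E\mid \mathbf x,\mathbf y)&\le e^{\varepsilon_2}\mathbb P(T\in E\mid \mathbf x,\mathbf y')+\delta,\end{aligned}$$

whenever $\mathbf x'$ and $\mathbf y'$ differ from $\mathbf x$ and $\mathbf y$ in one record. Estimators and tests are functions of $T$. We consider three nested classes.

- **NI:** each server sends one message, without seeing the other's.
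- **ONE:** one server, fixed in advance, speaks first and the other replies.
- **INT:** all protocols. A record may be used in arbitrarily many messages.

Throughout, $n\ge2$, $\varepsilon_j\le1$ and $m_j:=n\varepsilon_j^2\ge1$. We write $C_0$ for a sufficiently large absolute constant. The value $\delta=0$ is allowed everywhere.

For $L\ge2$, let $\mathcal F(s,L)$ be the set of densities on $[0,1]^2$ with $1/L\le f\le L$ and $|f(z)-f(z')|\le L|z-z'|^s$. For a class $\mathcal C$ of protocols, put

$$\mathcal R(\mathcal C)=\inf_{\mathcal C,\ \widehat I}\ \sup_{f\in\mathcal F(s,L)}\mathbb E\big(\widehat I-I(f)\big)^2 .$$

Constants in statements about $\mathcal R$ depend only on $s$ and $L$.

#### 1.1.1 Non-interactive protocol

With pooled data, smooth integral functionals of a bivariate density can be estimated at the parametric rate once $s>1/2$ [Birgé and Massart, 1995; Laurent, 1996]. We work in this range, so the slower rates below come from the constraints on the servers.

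**Theorem 1.1.** *Let $1/2<s\le1$, $\varepsilon_1=\varepsilon_2=\varepsilon$ and $\delta\le n^{-3C_0}$. Then*

$$\mathcal R(\mathrm{NI})\asymp (n\varepsilon^2)^{-\frac{2s}{s+1}} .$$

Thus servers that do not interact match the correlation rate only when the density is Lipschitz.

#### 1.1.2 Interactive protocol

**Theorem 1.2.** *Under the assumptions of Theorem 1.1, and for $s\neq3/4$,*

$$\mathcal R(\mathrm{INT})\asymp\mathcal R(\mathrm{ONE})\asymp (n\varepsilon^2)^{-\frac{8s}{4s+3}}+\frac1{n\varepsilon^2}.$$

*For $s=3/4$ the lower bound is unchanged, and the upper bound has an extra factor $\log^2(2n\varepsilon^2)$.*

The smoothness threshold for the parametric rate is therefore $1/2$ with pooled data, $3/4$ with interaction, and $1$ without it. Interaction improves the exponent for every $s\in(1/2,1)$, although the budgets are equal and each server has one real variable. In the same setting it does not improve the rate for correlation.

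Butucea et al. [2023] found a related pair of thresholds for a quadratic functional under local privacy; see also Issartel [2026]. In that model each record is randomized separately, and the lower bounds use this structure. A server in our model can release private functions of its entire table.

#### 1.1.3 Many features per server

Chakraborty et al. [2025] ask what happens when each server holds several features. Let $X\sim N(0,I_p)$ and $Y\sim N(0,I_q)$ be jointly Gaussian, with unknown $\Theta=\mathbb E XY^\top$. Their mutual information is $-\frac12\log\det(I_p-\Theta\Theta^\top)$. Let $\iota(\mathcal C)$ be the infimum of those $t\in(0,1]$ for which some test in $\mathcal C$ separates $I=0$ from $I\ge t$, with worst-case error probabilities summing to at most $1/2$. Set $\iota(\mathcal C)=1$ if there is no such $t$.

**Theorem 1.3.** *Suppose $\delta\le(npq)^{-C_0}$ and*

$$n\varepsilon_1^2\ge p\,(p\wedge\log(2/\delta)),\qquad n\varepsilon_2^2\ge q\,(q\wedge\log(2/\delta)).\tag{1}$$

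*Then, with absolute constants,*

$$\iota(\mathrm{ONE})\asymp1\wedge\frac{p\sqrt q}{n\varepsilon_1^2}\wedge\frac{q\sqrt p}{n\varepsilon_2^2},\qquad \iota(\mathrm{INT})\asymp\iota(\mathrm{ONE})\wedge\frac{\sqrt{pq\,(p\wedge q)}}{n\varepsilon_1\varepsilon_2}.$$

*Three messages attain the rate for* INT.

For example, take $p=1$, $\varepsilon_1=q^{-1/4}$ and $\varepsilon_2=1$. Under (1), one-way protocols detect mutual information of order $q/n$, while three messages detect $q^{3/4}/n$.

The closest lower bounds concern covariances and regression coefficients. Zare Moayedi et al. [2026] treat non-interactive covariance estimation. Auddy et al. [2026] treat linear regression, for protocols that spend at most two messages on each block of records. Vepakomma et al. [2022] construct a private two-party independence test. Hadar et al. [2019] and Andoni et al. [2018] study correlation and independence when communication is the scarce resource. To our knowledge, none of the rates above was known.

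Our main technical result, Lemma 3, bounds second derivatives of the likelihood of an arbitrary private transcript. We view the conversation as a martingale and disclose extra information to control posterior covariances. Girish et al. [2023] use this strategy for communication protocols, where it gives a second-level bound that they do not expect to be tight. We disclose a random subset of the records, and use privacy one record at a time. This gives the sharp order in Theorems 1.2 and 1.3.

Sections 2 and 3 describe the non-interactive and interactive procedures. Section 4 gives the lower bounds, and Section 5 lists what remains open. All proofs are in Appendix A.

## 2 Non-interactive estimation methods

Write $m=n\varepsilon^2$, $G(t)=t\log t$ and $H(f)=\int G(f)$. Then $I(f)=H(f)-H(f_X\otimes f_Y)$. The mismatched pairs $(X_{2i-1},Y_{2i})$ are a sample from $f_X\otimes f_Y\in\mathcal F(s,2L^2)$. After splitting the records, it therefore suffices to estimate $H(f)$.

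Resolutions $k$ in Sections 2 and 3 are powers of two. We divide $[0,1]$ into equal intervals $I_1,\dots,I_k$, and write $f_k$ for the function obtained by averaging $f$ over each cell $I_a\times I_b$.

### 2.1 Batch histograms

We adapt the batch means of Chakraborty et al. [2025]. Take a block of $N\ge2k/\varepsilon^2$ records and form $\lfloor N/B\rfloor$ batches of size $B=\lceil k/\varepsilon^2\rceil$. Let $\omega_i$ be public random signs. For each batch the servers release

$$S_a=\sum_i\omega_i1\{X_i\in I_a\}+Z_a,\qquad S'_b=\sum_i\omega_i1\{Y_i\in I_b\}+Z'_b,$$

where the $Z_a,Z'_b$ are independent Laplace variables of scale $2/\varepsilon$. On $I_a\times I_b$, let $\tilde f_k$ be the average of $k^2S_aS'_b/B$ over the batches.

Every occurrence of $\tilde f_k$ below uses its own block. Unless stated otherwise, the block contains a small fixed fraction of the records.

### 2.2 Correcting a pilot estimate

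Take $k_0=2^{l_0}\asymp m^{1/(2s+3)}$, and let $\hat f$ be $\tilde f_{k_0}$ clipped to $[1/L,L]$. As in Kerkyacharian and Picard [1996], we expand to third order. With $w_d=G^{(d)}(\hat f)/d!$,

$$H(f)=\int G(\hat f)+Q_1+Q_2+Q_3+O\Big(\int(f-\hat f)^4\Big),\qquad Q_d=\int w_d\,(f-\hat f)^d.\tag{2}$$

Let $D_0$ be averaging over the unit square. For $l\ge1$, let $D_l$ be the difference of the averaging operators at resolutions $2^l$ and $2^{l-1}$. Define

$$\widehat Q_1=\sum_{l=0}^{l_0}\int(D_lw_1)\tilde f_{2^l}-\int w_1\hat f,\qquad \widehat Q_d(k)=\int w_d\prod_{t=1}^d\big(\tilde f^{(t)}_k-\hat f\big)\quad(d=2,3).$$

In $\widehat Q_1$, level $l$ uses $\lfloor cn2^{-l(s-1/2)}\rfloor$ records, for a small constant $c$. With $k_2\asymp m^{1/(2s+2)}$ and $k_3\asymp m^{2/7}$, set

$$\widehat H_{\rm NI}=\int G(\hat f)+\widehat Q_1+\widehat Q_2(k_2)+\widehat Q_3(k_3).$$

**Theorem 2.1.** *Let $1/2<s\le1$ and let $m$ exceed a constant depending on $s,L$. This protocol lies in* NI *with $\delta=0$, and $\mathbb E(\widehat H_{\rm NI}-H(f))^2\lesssim m^{-2s/(s+1)}$ uniformly over $\mathcal F(s,L)$.*

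## 3 Interactive estimation and testing methods

The *randomized response* $\tilde z$ to a sign $z$ equals $z$ with probability $e^\varepsilon/(1+e^\varepsilon)$, and $-z$ otherwise. It is $\varepsilon$-DP and has mean $\gamma z$, where $\gamma=\tanh(\varepsilon/2)\asymp\varepsilon$. We write $\gamma_j$ when the budget is $\varepsilon_j$.

### 3.1 Interactive estimation for smooth densities

Only the estimate of $Q_2$ needs to change. Since $w_2$ and $\hat f$ are constant on the cells of resolution $k_0$,

$$Q_2=\int w_2(f_{k_0}-\hat f)^2+\sum_{k\ge k_0}\int w_2(f_{2k}-f_k)^2.\tag{3}$$

Let $h_k$ equal $1$ on the left half and $-1$ on the right half of each $I_a$. The $k$th summand of (3) is a sum of three terms of the form

$$k^2\sum_{a,b}w_{2,ab}\,c_{ab}^2,\qquad c_{ab}=\int_{I_a\times I_b}h(x)h'(y)f(x,y)\,dx\,dy,\tag{4}$$

one for each $(h,h')\in\{(h_k,1),(1,h_k),(h_k,h_k)\}$. Here and below, subscripts $a,b$ on a step function denote its values on $I_a,I_b$.

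Server 1 will compress its variable to one random sign, an idea used for locally private testing by Acharya et al. [2019]. The weight $w_2$ depends on both variables, so we first write it as an average of products.

Draw $l\in\{0,\dots,l_0\}$ with probability $\varpi_l\propto2^{-l(s-1/2)}$. If $l=0$, put $d_l=1$ and $\alpha\equiv1$. Otherwise put $d_l=2^{l-1}$, and let $\alpha$ be $h_{d_l}$ multiplied by an independent random sign on each of its $d_l$ intervals. Set

$$\beta(y)=\frac{d_l}{\varpi_l}\int\alpha(x)w_2(x,y)\,dx .$$

One *trial* for (4) uses two fresh groups of $N_k=\lceil k^{2s+3/2}/\varepsilon^2\rceil$ records.

1. Publicly draw $\alpha$, and a function $u$ that takes an independent random sign on each of $I_1,\dots,I_k$.
2. Server 1 sends randomized responses $\tilde z_i$ to $(uh)(X_i)$ in the first group, and to $(u\alpha h)(X_i)$ in the second.
3. From the first group, Server 2 releases
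$$V_b=\frac1{N_k\gamma}\Big(\sum_i\tilde z_i\,h'(Y_i)1\{Y_i\in I_b\}+Z_b\Big),\qquad 1\le b\le k,$$
with independent Laplace noise of scale $2/\varepsilon$. It releases $V'_b$ from the second group in the same way.
4. The analyst computes $k^2\sum_b\beta_bV_bV'_b$.

Only the analyst needs the pilot estimate, so all trials fit into two messages.

Let $\Lambda(K)=\sum_{1\le k\le K}k^{3/4-s}$, the sum being over powers of two. Let $k_*$ be the largest power of two with $\Lambda(k_*)k_*^{3s+3/4}\le cm$, and put $\Lambda=\Lambda(k_*)$. For $k_0\le k\le k_*$, estimate each term (4) by averaging

$$R_k=\lceil cm\,k^{-3s-3/4}/\Lambda\rceil$$

independent trials. Define $\widehat H_{\rm INT}$ by replacing $\widehat Q_2(k_2)$ in $\widehat H_{\rm NI}$ with $\widehat Q_2(k_0)$ plus the sum of these averages.

### 3.2 Interactive testing for Gaussian vectors

The test first searches for two correlated sign functions, and then measures their correlation on fresh data. It runs 50 independent trials, each on two fresh blocks of $N=\lfloor n/100\rfloor$ records.

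*Search.* Draw $z$ uniformly from $\{\pm p^{-1/2}\}^p$ and put $u(x)=\operatorname{sign}\langle z,x\rangle$. Server 1 sends randomized responses $\tilde u_i$ to $u(X_i)$. Server 2 releases

$$V=\frac1{N\gamma_1}\Big(\sum_i\tilde u_i\operatorname{sign}(Y_i)+Z\Big)\in\mathbb R^q,$$

with signs taken coordinatewise. The coordinates of $Z$ are independent. They are either Laplace of scale $2q/\varepsilon_2$ or normal of variance $8q\log(2/\delta)/\varepsilon_2^2$, whichever has the smaller variance. Put $v(y)=\operatorname{sign}\langle V,y\rangle$.

*Measurement.* On the second block, estimate $\rho=\mathbb E\,u(X)v(Y)$ by the sign protocol of Chakraborty et al. [2025]. A designated server $j$ sends randomized responses to its signs. The other server multiplies them by its own signs, sums, and adds Laplace noise of scale $2/\varepsilon_{3-j}$. Dividing by $N\gamma_j$ gives $\hat\rho$.

Reject independence if some trial has $|\hat\rho|>C_2/\sqrt{m_j}$, for a suitable constant $C_2$. The protocol is one-way if $j=1$, and has three messages if $j=2$.

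**Theorem 3.1.**

1. *Under the assumptions of Theorem 2.1, the protocol of Section 3.1 lies in* ONE *with $\delta=0$, and*
$$\mathbb E(\widehat H_{\rm INT}-H(f))^2\lesssim m^{-8s/(4s+3)}+m^{-1},$$
*with an extra factor $\log^2m$ when $s=3/4$.*
2. *Assume (1), $n\ge100$ and $m_1\le m_j\le qm_1$. The protocol of Section 3.2 is private. For an absolute constant $C_1$, it separates $\Theta=0$ from $\|\Theta\|_F^2\ge C_1p\sqrt{q/(m_1m_j)}$ with error probabilities summing to at most $1/2$.*

## 4 Minimax lower bounds

We show that no protocol can distinguish independence from a suitable random alternative. The first step reduces this to a bound on second derivatives at independence.

### 4.1 Second-order information and interpolation

Call $\phi:\mathcal X\to\mathbb R^p$ a *feature map* for a law $\mu$ if it has mean zero, identity covariance, and $(\mathbb E|\phi|^t)^{1/t}\le t\sqrt p$ for all $t\ge2$. Let $\psi:\mathcal Y\to\mathbb R^q$ be a feature map for $\nu$. We use two families $P_\Theta$, indexed by $p\times q$ matrices, with $P_0=\mu\otimes\nu$:

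- the *linear family* $dP_\Theta=(1+\phi^\top\Theta\psi)\,dP_0$, for bounded feature maps;
- the *Gaussian family* of Section 1.1.3, with $\phi(x)=x$ and $\psi(y)=y$.

Let $\mathcal L_T(\Theta)$ be the likelihood ratio of the transcript under $P_\Theta$ relative to $P_0$. Write $\partial_{ab}=\partial/\partial\Theta_{ab}$. The *second-order information* of a class of protocols is

$$J(\mathcal C)=\sup_{\mathcal C}\ \sup_{A\in[-1,1]^{p\times q}}\mathbb E_0\Big(\sum_{a,b}A_{ab}\,\partial_{ab}^2\mathcal L_T(0)\Big)^2 .$$

**Lemma 1.** *Let $\mathcal C$ be* NI, ONE *or* INT. *Suppose $P_\Theta$ has a positive density with respect to $P_0$ whenever $\max|\Theta_{ab}|\le3r$. Let $W$ have independent entries, uniform on $[-1,1]$. Then the power function $\pi$ of any test in $\mathcal C$ satisfies*

$$|\mathbb E\,\pi(rW)-\pi(0)|\le r^2\sqrt{J(\mathcal C)} .$$

The proof uses public randomness to move an arbitrary parameter to the origin, as Hadar et al. [2019] do for a correlation. We therefore need no local regularity assumption on the information, such as condition (16) of Chakraborty et al. [2025]. The principle that second derivatives suffice for a class closed under restrictions appears in Chattopadhyay et al. [2019].

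### 4.2 Non-interactive

**Lemma 2.** *In either family, if $\delta\le(npq)^{-C_0}$, then $J(\mathrm{NI})\lesssim(m_1+pq^2)(m_2+p^2q)$.*

**Theorem 4.1.** *If $1/2\le s\le1$, $m_1=m_2=m$ and $\delta\le n^{-3C_0}$, then $\mathcal R(\mathrm{NI})\gtrsim m^{-2s/(s+1)}$.*

### 4.3 Interactive

**Lemma 3.** *In either family, if $\delta\le(npq)^{-C_0}$, then, with absolute constants,*

$$\begin{aligned}J(\mathrm{INT})&\lesssim(m_1+m_2)(qm_1+pm_2+pq),\\ J(\mathrm{ONE})&\lesssim qm_1(m_1+p)+pm_2(m_2+q).\end{aligned}$$

The two bounds differ by the cross term $(p+q)m_1m_2$. This is the information gained by searching with one budget and measuring with the other.

**Theorem 4.2.**

1. *If $0<s\le1$, $m=m_1\vee m_2$ and $\delta\le n^{-3C_0}$, then $\mathcal R(\mathrm{INT})\gtrsim m^{-8s/(4s+3)}+m^{-1}$.*
2. *If $m_1\ge p$, $m_2\ge q$ and $\delta\le(npq)^{-C_0}$, then both lower bounds of Theorem 1.3 hold.*

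## 5 Discussion

For correlation, a common privacy budget only reduces the effective sample size to $n\varepsilon^2$. For mutual information it also changes the exponent of the rate, and unlimited interaction recovers only part of the loss.

Several questions remain.

- Our estimators use $s$, $L$ and public randomness. We have no matching upper bounds for $s\le1/2$, and a logarithmic gap remains at $s=3/4$.
- Theorems 1.1 and 1.2 assume a common budget, and Theorem 1.3 does not cover sample sizes below (1).
- We have not optimized $C_0$. Our condition on $\delta$ is stronger than the one in Chakraborty et al. [2025].

## A Proofs

*Proof of Theorems 1.1 and 1.2.* Combine Theorems 2.1 and 3.1(1) with Theorems 4.1 and 4.2(1). If $m$ is bounded, the estimator $0$ suffices, because $I$ is bounded on $\mathcal F(s,L)$. □

*Proof of Theorem 1.3.* The lower bounds are Theorem 4.2(2). For the upper bounds we may assume $n\ge100$, since otherwise both claimed rates are of constant order. We have $I\le\|\Theta\|_F^2$ whenever $\|\Theta\|_F^2\le1/2$. Hence $I\ge t$ implies $\|\Theta\|_F^2\ge t/2$ for $t\le1$.

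Theorem 3.1(2) with $j=1$, together with its mirror image, gives the bound for ONE. For INT, assume by symmetry that $qm_1\ge pm_2$, and choose $j$ with $m_j=m_1\vee m_2$. Then $m_j\le qm_1$, and

$$p\sqrt{\frac q{m_1m_j}}\asymp\frac{pq}{\sqrt{(m_1+m_2)(qm_1+pm_2)}}\asymp\frac{p\sqrt q}{m_1}\wedge\frac{q\sqrt p}{m_2}\wedge\sqrt{\frac{pq(p\wedge q)}{m_1m_2}}.\tag{5}$$

This is the claimed rate. □

### A.1 Proofs of upper bound results

*Proof of Theorem 2.1.* Each record enters one histogram of $\ell_1$ sensitivity 2, so the protocol is private. We use the moment bounds of Lemma 4. They give

$$\sup_z\mathbb E|\hat f(z)-f(z)|^8\lesssim(k_0^3/m)^4+k_0^{-8s}\lesssim k_0^{-8s}.\tag{6}$$

The same bound holds for $g_k:=f_k-\hat f$ when $k\ge k_0$. Since $s>1/2$, we have $k_0^{-2s}\lesssim m^{-1/4}$. The remainder in (2) thus has mean square $O(1/m)$. Also, all the $w_d$ are bounded.

*Linear term.* Given $\hat f$, the estimator $\widehat Q_1$ is unbiased. The function $G'(f)$ is $s$-Hölder and $|w_1-G'(f)|\lesssim|\hat f-f|$. Therefore $\mathbb E\|D_lw_1\|_2^2\lesssim2^{-2ls}$ for $l\le l_0$. The blocks are large enough for Lemma 4 because $k_0^{s+1/2}=o(m)$. Hence

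$$\mathbb E(\widehat Q_1-Q_1)^2\lesssim\sum_l\frac{2^l\,2^{-2ls}}{m2^{-l(s-1/2)}}\lesssim\frac1m .$$

*Cubic term.* Take $k=k_3$ and $t=f-f_k$. The function $t$ is $O(k^{-s})$ and has mean zero on each cell. So the conditional bias is $-\int w_3(3g_kt^2+t^3)$, with mean square

$$O(k_0^{-2s}k^{-4s})=O\big(m^{-\frac{2s}{2s+3}-\frac{8s}7}\big)=O\big(m^{-\frac{8s}{4s+3}}\big).$$

The last step is equivalent to $32s^2+44s\ge27$, which holds for $s\ge1/2$. Expanding the product and applying Lemma 4 bounds the expected conditional variance by a multiple of

$$\frac km\,k_0^{-4s}+\frac{k^4}{m^2}\,k_0^{-2s}+\frac{k^7}{m^3}\lesssim\frac1m .$$

*Quadratic term.* In the same way, for any $k\ge k_0$,

$$\mathbb E\Big(\widehat Q_2(k)-\int w_2g_k^2\Big)^2\lesssim\frac km\,k_0^{-2s}+\frac{k^4}{m^2},\qquad\Big|Q_2-\int w_2g_k^2\Big|\lesssim k^{-2s}.\tag{7}$$

At $k=k_2$, both $k^4/m^2$ and $k^{-4s}$ have order $m^{-2s/(s+1)}$. The remaining term is no larger, because $\frac{2s}{2s+3}\ge\frac{2s-1}{2s+2}$. □

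*Proof of Theorem 3.1.* We prove the two parts in turn.

**Part 1.** Within the trials, each $X_i$ enters one randomized response. Given those responses, each $Y_i$ enters one histogram of sensitivity 2. So the protocol is private. The trials use $\sum_k6R_kN_k\le24cn$ records.

Let $\Pi_l$ be the projection, in the $x$ variable, on the span of the functions $\alpha$ of level $l$. This is the $l$th Haar level. Averaging over $l$ and the signs gives

$$\mathbb E[\alpha(x)\beta(y)\mid\hat f]=\sum_{l\le l_0}\Pi_lw_2(x,y)=w_2(x,y).$$

As for the linear term, $\mathbb E\|\Pi_lw_2\|_2^2\lesssim2^{-2ls}$. Thus

$$\mathbb E\|\beta\|_2^2=\sum_l\frac{d_l}{\varpi_l}\,\mathbb E\|\Pi_lw_2\|_2^2\lesssim\sum_l2^{-l(s-1/2)}\lesssim1 .$$

Given $(u,\alpha)$, the vectors $V$ and $V'$ are independent, with means

$$\bar V_b=\sum_au_ac_{ab},\qquad\bar V'_b=\sum_au_a\alpha_ac_{ab}.$$

The average of $\bar V_b\bar V'_b$ over $u$ is $\sum_a\alpha_ac_{ab}^2$. Each trial is therefore unbiased for (4), given $\hat f$.

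The conditional covariance matrices of $V$ and $V'$ have operator norm at most

$$\frac{L}{N_k\gamma^2k}+\frac8{(N_k\gamma\varepsilon)^2}\lesssim k^{-2s-5/2}.$$

Hölder continuity gives $|c_{ab}|\lesssim k^{-2-s}$. By Khintchine's inequality, $\bar V_b$ and $\bar V'_b$ have $L^4$ norm $O(k^{-3/2-s})$ over $u$.

Now split $V$ and $V'$ into mean and noise, and use $\sum_b\beta_b^2=k\|\beta\|_2^2$. Applying Cauchy–Schwarz to the product of the means, the second moment of a trial is at most a multiple of

$$k^5\,\mathbb E\|\beta\|_2^2\,\big(k\cdot k^{-6-4s}+k^{-3-2s}k^{-2s-5/2}+k^{-4s-5}\big)\lesssim k^{-4s}.$$

The trials are independent given $\hat f$. Their total contribution to the risk is thus $O(\sum_kk^{-4s}/R_k)=O(\Lambda^2/m)$. The omitted terms of (3) contribute $O(k_*^{-4s})$. There are three cases.

- If $s<3/4$, then $\Lambda\asymp k_*^{3/4-s}$ and $k_*\asymp m^{2/(4s+3)}$. Both contributions have order $m^{-8s/(4s+3)}$.
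- If $s>3/4$, then $\Lambda\asymp1$ and $k_*^{4s}\ge k_*^{3s+3/4}\asymp m$. Both are $O(1/m)$.
- If $s=3/4$, then $\Lambda\asymp\log m$ and $k_*^3\asymp m/\log m$. Both are $O(m^{-1}\log^2m)$.

By (7), $\widehat Q_2(k_0)$ estimates the first term of (3) with risk $O(1/m)$. The other terms of (2) were bounded in the previous proof.

**Part 2.** Each record enters one release, given the earlier messages. The sum defining $V$ has $\ell_1$ sensitivity $2q$ and $\ell_2$ sensitivity $2\sqrt q$. Privacy follows from the Laplace and Gaussian mechanisms [Dwork and Roth, 2014, Theorems 3.6 and A.1].

Given $(u,v)$, the estimate $\hat\rho$ is unbiased with variance $O(1/m_j)$. Choose $C_2$ so that, with probability at least $7/8$, all trials have $|\hat\rho-\rho|\le C_2/\sqrt{m_j}$. Under the null $\rho=0$, so the level is at most $1/8$.

Under the alternative, put $\theta=\Theta^\top z$. Then $\mathbb E|\theta|^2=\|\Theta\|_F^2/p$ and $\mathbb E|\theta|^4\le3(\mathbb E|\theta|^2)^2$. By the Paley–Zygmund inequality, with probability at least $1/12$,

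$$|\theta|^2\ge\frac{C_1}2\sqrt{\frac q{m_1m_j}}\ge\frac{C_1}{2m_1}\ge\frac{C_1}{2m_j}.$$

Fix such a $z$. The coordinates of $\mathbb EV$ are $\frac2\pi\arcsin\theta_b$, and (1) gives $\operatorname{Cov}(V)\preceq(C/m_1)I_q$. If $C_1$ is large, Chebyshev's inequality shows that, with probability at least $1/2$,

$$\langle\theta,V\rangle\ge|\theta|^2/2\quad\text{and}\quad|V|\le|\theta|+C\sqrt{q/m_1}.$$

On this event,

$$\rho=\frac2\pi\arcsin\frac{\langle\theta,V\rangle}{|V|}\gtrsim|\theta|\wedge|\theta|^2\sqrt{m_1/q}\gtrsim\sqrt{C_1/m_j}.$$

For large $C_1$ this exceeds $2C_2/\sqrt{m_j}$. The type II error is then at most $(23/24)^{50}+1/8\le1/4$. □

### A.2 Proofs of lower bound results

We begin with a consequence of Lemma 1. By Markov's inequality, with probability at least $0.9$, at least half the entries of $W$ have modulus at least $1/20$. On this event $\|W\|_F^2\ge pq/800$. Suppose that $I(P_\Theta)\ge\|\Theta\|_F^2/3$ for $\max|\Theta_{ab}|\le r$, and that

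$$r^2\sqrt{J(\mathcal C)}\le1/4.\tag{8}$$

Then no test in $\mathcal C$ separates $P_0$ from $\{I\ge t\}$, where $t=pqr^2/2400$, with error sum at most $1/2$. Indeed, such a test would have

$$\mathbb E\pi(rW)-\pi(0)\ge0.9\,(\pi(0)+1/2)-\pi(0)>1/4 .$$

Thresholding an estimator at $t/2$ shows also that its maximal risk is at least $t^2/16$.

For smooth densities, take $\mu,\nu$ uniform, $p=q=k$ for an integer $k\le n$, and

$$\phi_a(x)=\psi_a(x)=\sqrt{2k}\,\sin(2\pi kx)\,1\{x\in I_a\},\qquad r=ck^{-1-s}.$$

If $\max|\Theta_{ab}|\le3r$, then $\phi^\top\Theta\psi$ is bounded by $6ck^{-s}$ and has Lipschitz constant $O(ck^{1-s})$. For small $c$, the density $f=1+\phi^\top\Theta\psi$ therefore lies in $\mathcal F(s,L)$ and takes values in $[1/2,3/2]$. Its marginals are uniform. Hence $I(f)=\int G(f)\ge\frac13\int(f-1)^2=\frac13\|\Theta\|_F^2$, and (8) implies $\mathcal R(\mathcal C)\gtrsim k^{-4s}$.

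*Proof of Theorem 4.1.* Take $k=\lceil m^{1/(2s+2)}\rceil$. As $s\ge1/2$, we have $k^3\lesssim m$, and Lemma 2 gives $J(\mathrm{NI})\lesssim m^2$. So $r^2\sqrt{J(\mathrm{NI})}\lesssim c^2$, and (8) holds for small $c$. □

*Proof of Theorem 4.2.* For part 1, take $k=\lceil m^{2/(4s+3)}\rceil$. Lemma 3 gives $J(\mathrm{INT})\lesssim m^2k$. So $r^2\sqrt{J(\mathrm{INT})}\lesssim c^2mk^{-2s-3/2}\le c^2$, and (8) holds for small $c$.

For the term $1/m$, take $k=1$ and a scalar $\theta\in[c/2,c]$. By (9) and (12) below, every power function has derivative $O(\sqrt m)$ on this interval. Two parameters at a small multiple of $m^{-1/2}$ from each other thus give transcripts within total variation $1/4$. The map $\theta\mapsto I(P_\theta)$ has derivative zero at $0$ and second derivative at least $2/3$. The two values of $I$ therefore differ by order $m^{-1/2}$, and Le Cam's two-point bound applies.

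For part 2, use the Gaussian family, in which $I\ge\|\Theta\|_F^2/2$. Take $r^2=\frac1{16}\min\{1/(pq),J(\mathcal C)^{-1/2}\}$. Then Lemma 1 applies and (8) holds, so

$$\iota(\mathcal C)\gtrsim1\wedge pq/\sqrt{J(\mathcal C)}.$$

Insert Lemma 3, using $m_1\ge p$, $m_2\ge q$ and the second equivalence in (5). □

### A.3 Proofs of lemmas

*Proof of Lemma 1.* Fix $\Theta_0$ with entries in $[-r,r]$. We define a new protocol. For each record, publicly draw $(X_i^\circ,Y_i^\circ)\sim P_{2\Theta_0}$. In the linear family, toss a public fair coin, and on heads replace the record with this pair. In the Gaussian family, replace it with $(X_i+X_i^\circ,Y_i+Y_i^\circ)/\sqrt2$. Then run the original protocol.

Each server makes these replacements locally, one record at a time. The new protocol therefore belongs to $\mathcal C$, with the same budgets. The replacement turns $P_{2\Delta}$ into $P_{\Theta_0+\Delta}$. Hence the new power function $\tilde\pi$ satisfies

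$$\pi(\Theta_0+\Delta)=\tilde\pi(2\Delta)\tag{9}$$

for small $\Delta$. Power functions are smooth in both families, and may be differentiated under the integral. By Cauchy–Schwarz,

$$\Big|\sum_{a,b}A_{ab}\,\partial^2_{ab}\pi(\Theta_0)\Big|\le4\sqrt{J(\mathcal C)}\qquad\text{for all }A\in[-1,1]^{p\times q}.$$

Integration by parts in each $W_{ab}$ gives, for $0\le t\le r$,

$$\frac d{dt}\mathbb E\pi(tW)=\mathbb E\sum_{a,b}W_{ab}\,\partial_{ab}\pi(tW)=\frac t2\,\mathbb E\sum_{a,b}(1-W_{ab}^2)\,\partial_{ab}^2\pi(tW).$$

The right side is at most $2t\sqrt{J(\mathcal C)}$ in modulus. Integrate over $t$. □

From now on all expectations are under $P_0$. Write $\phi_i=\phi(X_i)$ and $\psi_i=\psi(Y_i)$. Differentiating the product density gives

$$\sum_{a,b}A_{ab}\,\partial^2_{ab}\mathcal L_T(0)=\mathbb E[U+U'\mid T],\qquad U=\sum_{i\ne j}\sum_{a,b}A_{ab}\,\phi_{ia}\phi_{ja}\psi_{ib}\psi_{jb}.$$

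Here $U'=0$ in the linear family. In the Gaussian family, $U'=\sum_i\sum_{a,b}A_{ab}(X_{ia}^2-1)(Y_{ib}^2-1)$.

Privacy enters only through the bounds

$$|\mathbb E[\phi_i\mid\mathcal H]|^2\le8\varepsilon_1^2,\qquad\mathbb E[\phi_i\phi_i^\top\mid\mathcal H]\preceq3I_p,\tag{10}$$

and their analogues for $\psi_i$. Here $\mathcal H$ is any sub-$\sigma$-field of the one generated by $T$, $\mathbf X_{-i}$, $\mathbf Y$ and independent auxiliary randomness. Lemma 5 proves (10) for $\delta=0$. For $\delta>0$, it shows that (10) holds up to terms that add $O(1)$ to each expectation below. These are absorbed because $m_1,m_2\ge1$, and we suppress them.

We prove Lemma 3 first.

*Proof of Lemma 3.* **Step 1. Disclosing random records.** Draw $\lambda_1,\lambda_2$ independently and uniformly from $[1/3,2/3]$. Given these, draw independent $\sigma_i\sim\mathrm{Bernoulli}(\lambda_1)$ and $\tau_i\sim\mathrm{Bernoulli}(\lambda_2)$. These variables are used only in the analysis, and are independent of the data and transcript. Put

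$$\mathcal G_1=\sigma\big(\lambda_1,(\sigma_i),(X_i:\sigma_i=0)\big),\qquad\mathcal G_2=\sigma\big(\lambda_2,(\tau_i),(Y_i:\tau_i=0)\big).$$

Define $\hat\phi_i=\sigma_i\mathbb E[\phi_i\mid T,\mathcal G_1]$ and $\hat\psi_i=\tau_i\mathbb E[\psi_i\mid T,\mathcal G_2]$. By (10), $|\hat\phi_i|^2\le8\varepsilon_1^2$ and $|\hat\psi_i|^2\le8\varepsilon_2^2$.

**Step 2. First-order bounds.** Fix a $p\times q$ matrix $M$. Apply Lemma 6 to the vectors with blocks

$$\xi_i=\frac{\sigma_i}{\lambda_1}\phi_i,\quad\xi_i^\circ=\frac{1-\sigma_i}{1-\lambda_1}\phi_i,\quad\zeta_i=\frac{\tau_i}{\lambda_2}M\psi_i,\quad\zeta_i^\circ=\frac{1-\tau_i}{1-\lambda_2}M\psi_i .$$

We have $\xi_i-\xi_i^\circ=\frac{\sigma_i-\lambda_1}{\lambda_1(1-\lambda_1)}\phi_i$. Given $\lambda_1$, these coefficients are bounded, centered and independent. They are also independent of $(\mathbf X,\hat\zeta)$. The same holds on the other side. Using Jensen's inequality to average out $(\sigma_i)$ on the left of Lemma 6, we obtain

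$$\mathbb E\Big(\sum_i\phi_i^\top M\hat\psi_i\Big)^2\lesssim\sum_i\mathbb E\big[(\phi_i^\top M\hat\psi_i)^2+(\hat\phi_i^\top M\psi_i)^2\big].$$

Let $\widehat S=\sum_i\phi_i\hat\psi_i^\top$. Summing over the $pq$ matrix units $M$ gives

$$\mathbb E\|\widehat S\|_F^2\lesssim pm_2+qm_1.\tag{11}$$

Alternatively, apply both bounds in (10) on the right and condition on $T$ on the left. This gives

$$\mathbb E\Big(\mathbb E\Big[\sum_i\phi_i^\top M\psi_i\,\Big|\,T\Big]\Big)^2\lesssim\|M\|_{\rm op}^2(m_1+m_2).\tag{12}$$

In the Gaussian family, $((x_a^2-1)/\sqrt2)_a$ is also a feature map. Since $\|A\|_{\rm op}^2\le pq$, (12) gives

$$\mathbb E(\mathbb E[U'\mid T])^2\lesssim pq(m_1+m_2).\tag{13}$$

**Step 3. Posterior covariances.** Let $C_{ij}=\operatorname{Cov}(\psi_i,\psi_j\mid T,\mathcal G_2)$. We claim that

$$\mathbb E\Big[\sum_{i\ne j}\|C_{ij}\|_F^2\,\Big|\,T\Big]\le72\,m_2.\tag{14}$$

This is a version of the pinning lemma [Montanari, 2008; Raghavendra and Tan, 2012]. Work conditionally on $T$, and fix $i$. Put $g=\mathbb E[\psi_i\mid\mathbf Y_{-i}]$, and for $E\subseteq[n]$ put $\Phi(E)=\mathbb E|\mathbb E[g\mid\mathbf Y_E]|^2$. The function $\Phi$ is increasing, with values in $[0,8\varepsilon_2^2]$.

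For $j\notin E$, let $\Delta=\mathbb E[g\mid\mathbf Y_{E\cup j}]-\mathbb E[g\mid\mathbf Y_E]$. Then $\operatorname{Cov}(g,\psi_j\mid\mathbf Y_E)=\mathbb E[\Delta\psi_j^\top\mid\mathbf Y_E]$. Apply Cauchy–Schwarz to each row and use the second bound in (10). This gives

$$\mathbb E\|\operatorname{Cov}(g,\psi_j\mid\mathbf Y_E)\|_F^2\le3\,\mathbb E|\Delta|^2=3\{\Phi(E\cup j)-\Phi(E)\}.$$

Now let $E=\{j:\tau_j=0\}$. Differentiating its law in $\lambda_2$ gives

$$-\frac d{d\lambda_2}\mathbb E_{\lambda_2}\Phi(E)=\sum_j\mathbb E_{\lambda_2}\{\Phi(E\cup j)-\Phi(E\setminus j)\}\ge\sum_j\mathbb E_{\lambda_2}\{\Phi(E\cup j)-\Phi(E)\}.$$

The average of the left side over $\lambda_2\in[1/3,2/3]$ is at most $24\varepsilon_2^2$. For $j\ne i$, the matrix $C_{ij}$ equals $\operatorname{Cov}(g,\psi_j\mid\mathbf Y_E)$ if $i,j\notin E$, and vanishes otherwise. Summing over $i$ proves (14).

We also need a bound for Server 1. Write $\phi_{\cdot a}=(\phi_{ia})_{i\le n}$ and $\Sigma_a=\mathbb E[\phi_{\cdot a}\phi_{\cdot a}^\top\mid T]$. Let $g_i=\mathbb E[\phi_i\mid T,\mathbf X_{<i}]$. Given $T$, the variables $\phi_{ia}-g_{ia}$ are martingale differences in $i$, with variance at most 3. So $\|\Sigma_a\|_{\rm op}\le6+2\,\mathbb E[\sum_ig_{ia}^2\mid T]$, and

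$$\sum_a\|\Sigma_a\|_{\rm op}\le6p+16m_1.\tag{15}$$

**Step 4. Reduction to first order.** Apply Lemma 6 to vectors indexed by $(i,j,a,b)$ with $i\ne j$:

$$\xi=\Big(\frac{\sigma_i\sigma_j}{\lambda_1^2}A_{ab}\phi_{ia}\phi_{ja}\Big),\qquad\zeta=\Big(\frac{\tau_i\tau_j}{\lambda_2^2}\psi_{ib}\psi_{jb}\Big).$$

Define $\xi^\circ$ by replacing each $\sigma$ with $1-\sigma$ and $\lambda_1$ with $1-\lambda_1$. Define $\zeta^\circ$ likewise. Since $\mathbb E[U\mid T]=\mathbb E[\langle\xi,\hat\zeta\rangle\mid T]$,

$$\mathbb E(\mathbb E[U\mid T])^2\le\mathbb E\langle\xi-\xi^\circ,\hat\zeta\rangle^2+\mathbb E\langle\hat\xi,\zeta-\zeta^\circ\rangle^2.\tag{16}$$

We bound the first term; the second is symmetric. Let $B_a$ be the symmetric $n\times n$ matrix with zero diagonal and off-diagonal entries

$$B_a(i,j)=\tau_i\tau_j\sum_bA_{ab}\,\mathbb E[\psi_{ib}\psi_{jb}\mid T,\mathcal G_2].$$

Put $F_{ij}=\sum_aB_a(i,j)\phi_{ia}\phi_{ja}$ and $\bar\sigma_i=\sigma_i-\lambda_1$. For bounded functions $c_1,c_2$ of $\lambda_1$,

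$$\frac{\sigma_i\sigma_j}{\lambda_1^2}-\frac{(1-\sigma_i)(1-\sigma_j)}{(1-\lambda_1)^2}=c_1(\bar\sigma_i+\bar\sigma_j)+c_2\bar\sigma_i\bar\sigma_j .$$

Distinct monomials in the $\bar\sigma_i$ are orthogonal. Therefore

$$\begin{aligned}\mathbb E\langle\xi-\xi^\circ,\hat\zeta\rangle^2&\lesssim\sum_i\mathbb E\Big(\sum_jF_{ij}\Big)^2+\sum_{i\ne j}\mathbb EF_{ij}^2\\&\lesssim\sum_a\mathbb E\big(|B_a\phi_{\cdot a}|^2+\|B_a\|_F^2\big).\end{aligned}\tag{17}$$

For the last step, $\sum_jF_{ij}$ is linear in $\phi_i$, with coefficients $(B_a\phi_{\cdot a})_i$ that are measurable in $(T,\mathbf X_{-i},\mathcal G_2)$. So the second bound in (10) applies. For $F_{ij}$, apply it first to $\phi_i$ and then to $\phi_j$.

**Step 5. Conclusion for INT.** Write $B_a=K_a-\operatorname{diag}(K_a)+\Gamma_a$, where

$$K_a=\sum_bA_{ab}\,\hat\psi_{\cdot b}\hat\psi_{\cdot b}^\top,\qquad\Gamma_a(i,j)=1\{i\ne j\}\sum_bA_{ab}\,C_{ij}(b,b).$$

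Since $\sum_i|\hat\psi_i|^2\le8m_2$, we have

$$\|K_a\|_F\le8m_2,\qquad|K_a\phi_{\cdot a}|^2=\Big|\sum_bA_{ab}\widehat S_{ab}\,\hat\psi_{\cdot b}\Big|^2\le8m_2\sum_b\widehat S_{ab}^2 .$$

Also $\sum_a\mathbb E|\operatorname{diag}(K_a)\phi_{\cdot a}|^2\le64\varepsilon_2^4np\le64pm_2^2$. By (11), the matrices $K_a-\operatorname{diag}(K_a)$ contribute $O(m_2(pm_2+qm_1))$ to (17).

By Cauchy–Schwarz and (14), $\mathbb E[\|\Gamma_a\|_F^2\mid T]\le72qm_2$. Given $T$, the matrix $\Gamma_a$ is independent of $\mathbf X$. Hence (15) gives

$$\sum_a\mathbb E\big[|\Gamma_a\phi_{\cdot a}|^2+\|\Gamma_a\|_F^2\mid T\big]\le72qm_2\sum_a(\|\Sigma_a\|_{\rm op}+1)\lesssim qm_2(p+m_1).$$

The first term of (16) is thus $O(m_2(qm_1+pm_2+pq))$. Adding the symmetric term and (13) proves the bound for INT.

**Step 6. One-way protocols.** Suppose Server 1 speaks first, and put $T'=(T_0,T_1)$. The reply is drawn given $(T',\mathbf Y)$. By Jensen's inequality, we may condition on $(T',\mathbf Y)$ in place of $T$. Since $\mathbf Y$ is independent of $(\mathbf X,T')$,

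$$\mathbb E(\mathbb E[U\mid T',\mathbf Y])^2=2\sum_b\sum_{i\ne j}\mathbb E\Big(\sum_aA_{ab}\,\mathbb E[\phi_{ia}\phi_{ja}\mid T']\Big)^2 .$$

Let $B'_b$ be the analogue of $B_a$ for Server 1 and the transcript $T'$. The inner sum over $a$ equals $\mathbb E[\lambda_1^{-2}B'_b(i,j)\mid T']$. Step 5 shows that $\mathbb E\|B'_b\|_F^2\lesssim m_1^2+pm_1$. So the display is $O(qm_1(m_1+p))$.

Similarly, independence and (10) give $\mathbb E(\mathbb E[U'\mid T',\mathbf Y])^2\lesssim\|A\|_{\rm op}^2m_1\le pqm_1$. The other speaking order is symmetric. □

*Proof of Lemma 2.* By (13), only $U$ needs attention. For $E\subseteq[n]$, let $U_E$ be the part of $U$ with $i\in E$ and $j\notin E$. Then $U$ is four times the average of $U_E$ over all $E$. It suffices to bound $\mathbb E(\mathbb E[U_E\mid T])^2$ for a fixed $E$.

We disclose opposite coordinates on the two sets of records, as in the direct-sum argument of Barak et al. [2010]. Let $\mathcal K=\sigma(T_0,\mathbf Y_E,\mathbf X_{E^c})$. Because there is no interaction, $(\mathbf X_E,T_1)$ and $(\mathbf Y_{E^c},T_2)$ are independent given $\mathcal K$.

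For $i\in E$ and $j\notin E$, put $\bar\phi_i=\mathbb E[\phi_i\mid T_0,T_1,\mathbf X_{E^c}]$ and $\bar\psi_j=\mathbb E[\psi_j\mid T_0,T_2,\mathbf Y_E]$. Let $D$ be the diagonal $pq\times pq$ matrix with entries $A_{ab}$. Then

$$\mathbb E[U_E\mid\mathcal K,T]=s_1^\top Ds_2,\qquad s_1=\sum_{i\in E}\bar\phi_i\otimes\psi_i,\quad s_2=\sum_{j\notin E}\phi_j\otimes\bar\psi_j .$$

Its second moment is $\mathbb E\operatorname{tr}(D\Omega_1D\Omega_2)$, where $\Omega_t=\mathbb E[s_ts_t^\top\mid\mathcal K]$.

Let $M$ be the matrix with blocks $M_{ij}=\mathbb E[\bar\phi_i\bar\phi_j^\top\mid T_0,\mathbf X_{E^c}]$ for $i,j\in E$. It is independent of $\mathbf Y$. Jensen's inequality gives $0\preceq M\preceq I$, so (10) gives $\|M\|_F^2\le\operatorname{tr}M\le8m_1$. With $\bar M_1=\sum_iM_{ii}$,

$$\Omega_1=\bar M_1\otimes I_q+\mathcal E_1,\qquad\mathcal E_1=\sum_{i,j\in E}M_{ij}\otimes\big(\psi_i\psi_j^\top-1\{i=j\}I_q\big).$$

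Terms belonging to distinct unordered pairs are orthogonal, so $\mathbb E\|\mathcal E_1\|_F^2\lesssim q^2m_1$. Symmetrically, $\Omega_2=I_p\otimes\bar M_2+\mathcal E_2$, with $\operatorname{tr}\bar M_2\le8m_2$ and $\mathbb E\|\mathcal E_2\|_F^2\lesssim p^2m_2$.

The two leading parts contribute

$$\sum_{a,b}A_{ab}^2\,\bar M_1(a,a)\,\bar M_2(b,b)\le64m_1m_2$$

to the trace. For the other three products, use Cauchy–Schwarz with $\|\bar M_1\otimes I_q\|_F\le8\sqrt q\,m_1$ and $\|I_p\otimes\bar M_2\|_F\le8\sqrt p\,m_2$. The total is at most a multiple of

$$(m_1+q\sqrt{pm_1})(m_2+p\sqrt{qm_2})\lesssim(m_1+pq^2)(m_2+p^2q).\qquad\square$$

### A.4 Auxiliary lemmas

**Lemma 4.** *Let $f\le L$, let $\tilde f_k$ be computed from $N\ge2k/\varepsilon^2$ records, and put $v=k/(N\varepsilon^2)$. Then $\mathbb E\tilde f_k=f_k$ and $\mathbb E|\tilde f_k(z)-f_k(z)|^8\lesssim(k^2v)^4$. If $e_1,\dots,e_d$, $d\le3$, are independent copies of $\tilde f_k-f_k$, independent of a random function $w$, then*

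$$\mathbb E\Big(\int w\,e_1\cdots e_d\Big)^2\lesssim v\,(k^2v)^{d-1}\,\mathbb E\|w\|_2^2 .$$

*Proof.* First let $w$ be fixed. We may replace it by its cell averages. One batch gives

$$\sum_{a,b}w_{ab}S_aS'_b=\sum_iw(X_i,Y_i)+\sum_{i\ne j}\omega_i\omega_jw(X_i,Y_j)+(\text{terms containing }Z\text{ or }Z').$$

The first sum has mean $B\int wf$, and all other terms are centered. The two sums have variance $O(B^2\|w\|_2^2)$. The terms with one noise factor have variance $O(Bk\varepsilon^{-2}\|w\|_2^2)$. The term with two has variance $O(k^2\varepsilon^{-4}\|w\|_2^2)$. Since $B\asymp k/\varepsilon^2$ and the number of batches has order $1/v$, this proves unbiasedness and the case $d=1$.

Rosenthal's inequality bounds the $L^{16}$ norms of $S_a$ and $S'_b$ by $O(\sqrt{B/k})$. So $k^2S_aS'_b/B$ has $L^8$ norm $O(k)$. Applying the inequality again across batches gives the pointwise bound. For $d>1$, apply the case $d=1$ with the weight $we_2\cdots e_d$, and then use the pointwise bound. □

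For the next lemma, say that a random variable has *polynomial size* if its $L^t$ norm is at most $C_t(npq)^C$ for every $t\ge1$. Call it *negligible* if, in addition, its $L^1$ norm is at most $C(npq)^C\delta^c$. The constants $c,C>0$ are absolute.

Negligibility is preserved by conditional expectation and by sums of polynomially many terms. It is also preserved by multiplication by a variable $Z$ of polynomial size, since $(\mathbb E|\eta Z|)^2\le\mathbb E|\eta|\,\mathbb E|\eta|Z^2$. Every variable that multiplies a use of (10) in Section A.3 has polynomial size, after normalizing $\|M\|_{\rm op}=1$ in Step 2. Only a bounded number of these operations are nested. The resulting errors therefore have expectation $O(1)$ when $\delta\le(npq)^{-C_0}$ and $C_0$ is large enough.

**Lemma 5.** *The bounds (10) hold with $8\varepsilon_1^2+\eta$ and $3+\eta$ in place of $8\varepsilon_1^2$ and $3$, where $\eta$ is negligible. If $\delta=0$, then $\eta=0$.*

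*Proof.* By Jensen's inequality, it suffices to take $\mathcal H=\sigma(T,\mathbf X_{-i},\mathbf Y)$. Fix $(\mathbf X_{-i},\mathbf Y)$. Let $\mathsf P$ be the joint law of $(X_i,T)$, and $\mathsf Q$ the product of its marginals. Applying privacy to the sections of an event $E$ gives

$$\mathsf P(E)\le e^{\varepsilon_1}\mathsf Q(E)+\delta,\qquad\mathsf Q(E)\le e^{\varepsilon_1}\mathsf P(E)+\delta .$$

Let $\varrho$ be the $\mathsf Q$-density of the absolutely continuous part of $\mathsf P$, clipped to $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. Then $|\mathsf P-\varrho\mathsf Q|$ has mass at most $2\delta$. The posterior law of $X_i$ can thus be written as

$$\mu_T=\varrho(\cdot,T)\mu+\kappa_T,\qquad|\kappa_T|\le\mu_T+\mu,\qquad\mathbb E|\kappa_T|(\mathcal X)\le2\delta .$$

Bessel's inequality gives $|\int\phi\varrho\,d\mu|\le\|\varrho-1\|_{L^2(\mu)}\le2\varepsilon_1$. Also $\int\phi\phi^\top\varrho\,d\mu\preceq3I_p$. Both claims follow with $\eta=4\int|\phi|^2d|\kappa_T|$. This variable has polynomial size by Jensen's inequality, and $\mathbb E\eta\lesssim p\sqrt\delta$ by Cauchy–Schwarz. □

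The last lemma is the reason that the number of rounds never appears.

**Lemma 6.** *Let $\mathbf X^+$ and $\mathbf Y^+$ be independent. Each consists of one server's data and auxiliary randomness that the protocol does not use. Let $\mathcal G_1\subseteq\sigma(\mathbf X^+)$ and $\mathcal G_2\subseteq\sigma(\mathbf Y^+)$. Let $\xi=\xi(\mathbf X^+)$ and $\zeta=\zeta(\mathbf Y^+)$ be vectors with $\mathbb E[\xi\mid\mathcal G_1]=\mathbb E[\zeta\mid\mathcal G_2]=0$. Let $\xi^\circ$ be $\mathcal G_1$-measurable and $\zeta^\circ$ be $\mathcal G_2$-measurable, and assume all four vectors have finite fourth moments. Put $\hat\xi=\mathbb E[\xi\mid T,\mathcal G_1]$ and $\hat\zeta=\mathbb E[\zeta\mid T,\mathcal G_2]$. Then, for every protocol,*

$$\mathbb E\langle\xi,\hat\zeta\rangle^2\le\mathbb E\langle\xi-\xi^\circ,\hat\zeta\rangle^2+\mathbb E\langle\hat\xi,\zeta-\zeta^\circ\rangle^2 .$$

*Proof.* By induction on $t$, the inputs $\mathbf X^+$ and $\mathbf Y^+$ are independent given $T_{\le t}$, and a message does not change the posterior law of the listener's input. This is the standard product property of protocols, used for privacy by McGregor et al. [2010].

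Let $\hat\xi_t=\mathbb E[\xi\mid T_{\le t},\mathcal G_1]$ and $\hat\zeta_t=\mathbb E[\zeta\mid T_{\le t},\mathcal G_2]$. Both start at zero. The first moves only at odd times, and the second only at even times.

By the product property, $\hat\zeta_t$ remains a martingale when $\mathbf X^+$ is added to the filtration. So for any vector $\chi=\chi(\mathbf X^+)$ with a finite fourth moment,

$$\mathbb E\langle\chi,\hat\zeta\rangle^2=\sum_{t\text{ even}}\mathbb E\langle\chi,\Delta\hat\zeta_t\rangle^2,\tag{18}$$

where $\Delta\hat\zeta_t=\hat\zeta_t-\hat\zeta_{t-1}$. Let $\mathcal F_t=\sigma(T_{\le t},\mathcal G_1,\mathcal G_2)$, so that $\mathbb E[\xi\mid\mathcal F_t]=\hat\xi_t$. Taking $\chi=\xi$ in (18) gives $\mathbb E\langle\xi,\hat\zeta\rangle^2=a_2+v_1$, where

$$a_2=\sum_{t\text{ even}}\mathbb E\langle\hat\xi_t,\Delta\hat\zeta_t\rangle^2,\qquad v_1=\sum_{t\text{ even}}\mathbb E\langle\xi-\hat\xi_t,\Delta\hat\zeta_t\rangle^2 .$$

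Symmetrically, $\mathbb E\langle\hat\xi,\zeta\rangle^2=a_1+v_2$, with the corresponding sums over odd $t$.

Only one factor of $\langle\hat\xi_t,\hat\zeta_t\rangle$ moves at a time. This process is therefore an $\mathcal F_t$-martingale, and its final second moment is $a_1+a_2$. Its final value is a conditional expectation of $\langle\hat\xi,\zeta\rangle$. Jensen's inequality gives $a_1+a_2\le a_1+v_2$. Hence $a_2\le v_2$, and

$$\mathbb E\langle\xi,\hat\zeta\rangle^2\le v_1+v_2 .$$

Finally, $\xi^\circ$ is $\mathcal F_t$-measurable, and the conditional mean minimizes squared error. Replacing $\hat\xi_t$ by $\xi^\circ$ can thus only increase $v_1$. By (18) with $\chi=\xi-\xi^\circ$, we get $v_1\le\mathbb E\langle\xi-\xi^\circ,\hat\zeta\rangle^2$. The bound on $v_2$ is symmetric. □
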